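# A Counting Proof of Almost Sure Convergence for a Quantum Decision System with an Identifiable and Reachable Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum decision models, a person's psychological state is a density operator that is updated whenever the person acts. The main theorem of Snow, Jain and Krishnamurthy states that a machine which adjusts an input every $T$ steps, with $T$ a random variable, can steer this state to a chosen basis state almost surely. We give a short proof in which no Lyapunov function is designed. The machine intervenes only when the weight of the target falls below a threshold $\delta$. Each intervention adds at least $\delta$ to the expected weight, so the expected number of interventions is at most $1/\delta$. We assume that the zero-input dynamics are diagonal, that they distinguish the target statistically from the other basis states, and that the target can acquire positive weight from every initial state. These assumptions are weaker than those of the control theorem on which the original proof rests. The original statement omits distinguishability, and we show that it is false without it.

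## I. Introduction

Open quantum systems have been proposed as models of how human preferences evolve [2]. Snow, Jain and Krishnamurthy [1] add a controller to such a model. Their main result [1, Theorem 2] is that the controller can drive the psychological state to any target basis state with probability one. The proof combines a tuned control Lyapunov function with a stability theory for random step lengths. This paper asks: *how much of that machinery does the theorem need?* We show that compactness, a telescoping sum and the convergence of bounded martingales are enough.

### A. Decision Making Context

A human takes a sequence of random actions. The psychological state determines the distribution of each action, and each action changes the state. A machine observes the actions, tracks the state and sends a scalar input.

With zero input, the human eventually either settles on the target or abandons it, provided the actions carry information about the target. The machine therefore only has to prevent abandonment, and to do so with finitely many interventions.

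### B. Main Results and Organization

1. Sec. II describes the model.
2. Sec. III states the assumptions and contains the whole proof of the convergence theorem (Theorem 1), for diagonal zero-input dynamics and an identifiable, reachable target. It covers every initial state, a random interval $T$, and the entire sequence of states. Given the other assumptions, reachability is also necessary.
3. Sec. IV is not needed for Theorem 1. Under the assumptions of [3], it shows that the minimizing feedback of [1], with explicit weights, gives convergence at the interaction times for each fixed $T$.

### C. Literature Review

The proof in [1] rests on the work of Amini et al. [3], [4]. There, the weights of a Lyapunov function are obtained by inverting a Metzler matrix with the Perron–Frobenius theorem. A small concave term is added, second derivatives in the control exclude the unwanted equilibria, and a theorem of Kushner locates the limit set. To pass from the interaction times to all times, [1] then extends the finite-step Lyapunov criterion of [5]. The proof of Theorem 1 uses none of these steps. Reference [3] also treats delays and imperfect measurements, which lie outside both [1] and this paper.

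The controller closest to ours is that of Mirrahimi, Dotsenko and Rouchon [6] for a photon box, which follows Mirrahimi and van Handel [7]. From [6] we take the idea of a "kick" at low fidelity, with levels $\delta$ and $2\delta$ obtained by compactness. Their kick is a unitary that lifts every sample path above $2\delta$ in one step, and a gradient feedback acts above the threshold. Their proof uses Doob's inequality, a restart argument, a second Lyapunov function and an invariance principle. It is noted in [8] that the fidelity is a submartingale under that law. Controllers that switch off entirely appear in continuous time in [9], [10]; see [11] for a recent survey.

Our contribution is to require a kick to gain only *in expectation*, and to *count* the kicks. A kick may then be any finite input sequence, so general controlled measurements are covered. Since the input is eventually zero, no closed-loop limit set has to be analyzed.

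The open-loop collapse in Lemma 1 is known [3], [8], [12]. We include a proof, using the square-root quantity found in [9], [13]. Reference [13] also obtains exponential stabilization of invariant subspaces by Lyapunov methods. We claim no rate.

### Notation

1. $|1\rangle,\dots,|d\rangle$, with $d\ge2$, is the orthonormal basis of $\mathbb C^d$ indexed by state-action pairs.
2. $D$ is the compact set of positive semidefinite $d\times d$ matrices of trace one.
3. $x_r(\rho)=\langle r|\rho|r\rangle$ is the weight of $|r\rangle$ in $\rho$.
4. $|b\rangle$ is the target, and $f=x_b$ is the *fidelity*.

## II. Quantum Model of the Decision Maker

The model has the following components.

1. There is a finite action set $\mathcal A$ and an input range $U=[-\bar u,\bar u]$ with $\bar u>0$. To each $a\in\mathcal A$ and $u\in U$ corresponds a $d\times d$ matrix $M_a^u$.

2. Given the history $\mathcal F_k$ and the input $u_k$, the human takes action $a$ with probability $p_a$, and the state is updated:
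$$
p_a=\operatorname{Tr}\big(M_a^{u_k}\rho_kM_a^{u_k\dagger}\big),\qquad 
\rho_{k+1}=\frac{M_a^{u_k}\rho_kM_a^{u_k\dagger}}{p_a}. \tag{1}
$$

3. A positive integer $T$ is drawn at random at the start, and the matrices may depend on it. The input can change only at the *interaction times* $0,T,2T,\dots$. Over one interval, with input $u$ and actions $\mathbf a=(a_1,\dots,a_T)$, the update has the form (1) with the matrix
$$
M^u_{\mathbf a,T}=M^u_{a_T}\cdots M^u_{a_1}.
$$

This $T$-step update is the evolution [1, Eq. (2)]. If the matrices $M^u_{\mathbf a,T}$ are given directly rather than as products, regard an interval as one step and $\mathbf a$ as one action. Everything below then applies unchanged.

As in [1], the machine knows the model and the current state. It can send $u=0$ during the first interval, after which it knows $T$. We therefore condition on $T$ and treat it as a constant. The assumptions below are imposed for each value that $T$ takes with positive probability.

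## III. Machine Control of the Decision Maker

This section states the assumptions and proves the main result.

### A. Assumptions on the Control

The following conditions are listed in [1, Sec. III-A].

- **(A1)** $\sum_aM_a^{u\dagger}M_a^u=I$ for all $u$.
- **(A2)** $M_a^0=\sum_rc_{a,r}|r\rangle\langle r|$ is diagonal for all $a$.
- **(A3)** Each $M_a^u$ is a $C^2$ function of $u$.

The method of [3], on which [1] relies, needs two more.

- **(A4)** For all $r\ne s$, some action $a$ has $|c_{a,r}|\neq|c_{a,s}|$.
- **(A5)** Draw an edge $r\to s$, for $r\neq s$, if $\frac{d}{du}\langle s|M^u_{\mathbf a,T}|r\rangle\big|_{u=0}\ne0$ for some $\mathbf a$. The resulting graph is strongly connected.

*Discussion.* Condition (A5) is the hypothesis of [1, Lemma 3] on the graph of the Metzler matrix. Given (A1)–(A4), it is enough to check it for the one-step matrices (Appendix B). Condition (A4) is Assumption 2 of [3] and is not printed in [1]. The theorem is false if either (A4) or (A5) is simply deleted (Appendix A). We therefore read [1, Theorem 2] as a statement under (A1)–(A5). We do not address whether a particular Lindbladian parametrization satisfies them.

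Our proof needs less. A *word* is a finite, possibly empty, list of inputs $w=(v_1,\dots,v_L)$, each held for one interval. By (1), the expected fidelity after playing $w$ from the state $\rho$ is
$$
f_w(\rho)=\sum_{\mathbf a_1,\dots,\mathbf a_L}\langle b|N\rho N^\dagger|b\rangle,
\qquad N=M^{v_L}_{\mathbf a_L,T}\cdots M^{v_1}_{\mathbf a_1,T}. \tag{2}
$$
This is linear, hence continuous, in $\rho$. We replace (A3)–(A5) by two weaker conditions.

- **(H1) Identifiability.** For each $r\ne b$, some action $a$ has $|c_{a,r}|\ne|c_{a,b}|$.
- **(H2) Reachability.** For each $\rho\in D$, some word $w$ has $f_w(\rho)>0$.

### B. Main Result. Convergence to the Target State

**Theorem 1.** *Assume (A1), (A2), (H1) and (H2). There is a feedback policy such that, for every $\rho_0\in D$, with probability one*
$$
\lim_{k\to\infty}\rho_k=|b\rangle\langle b|\qquad\text{and}\qquad u_k=0\ \text{ for all large }k.
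$$
*In particular, under (A1)–(A5) this holds for every target basis state.*

*Remark.* The last sentence gives [1, Theorem 2]. Condition (H2) is necessary for convergence from every initial state. Indeed, if it fails at $\rho_0$, then every term in (2) vanishes, so $f(\rho_{iT})=0$ for all $i$ under every policy.

*Proof.* We use Lemmas 1 and 2, which are proved directly below. The last assertion follows from the first by Lemma 2.

*The policy.* By (H2), the open sets $\{f_w>1/j\}$, over all words $w$ and integers $j\ge1$, cover $D$. A finite subcover gives a finite set of words $\mathcal W$ and a number $\delta>0$ with
$$
\max_{w\in\mathcal W}f_w(\rho)\ge2\delta\qquad\text{for all }\rho\in D.
$$
The machine works in rounds. In a round that starts from the state $\rho$:

- if $f(\rho)\ge\delta$, it *rests*, sending $u=0$ for one interval;
- if $f(\rho)<\delta$, it *kicks*, playing the first word $w\in\mathcal W$ with $f_w(\rho)\ge2\delta$. This word is necessarily nonempty.

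*Counting the kicks.* Let $F_i$ be the fidelity at the start of round $i$. Conditionally on the past, a rest preserves the mean fidelity (Lemma 1), and a kick raises it by at least $\delta$. Hence
$$
\mathbb E F_{i+1}-\mathbb EF_i\ \ge\ \delta\,\mathbb P(\text{round } i\text{ is a kick}).
$$
Since $0\le F_i\le1$, summing over $i$ gives
$$
\mathbb E[\text{number of kicks}]\le 1/\delta. \tag{3}
$$
So almost surely $u_k=0$ for all large $k$, and $F_i\ge\delta$ for all large $i$.

*The limit.* Fix a time $j$. Run a second copy of the system with the same random numbers, but with the input set to zero from time $j$ on. The two copies agree on the event $\{u_k=0\text{ for all }k\ge j\}$. By Lemma 1, applied to the second copy, $f(\rho_k)$ tends to $0$ or $1$ almost surely on this event.

The union of these events over $j$ has probability one. Since $F_i\ge\delta$ eventually, the limit is $1$. Finally,
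$$
\operatorname{Tr}\big[(\rho_k-|b\rangle\langle b|)^2\big]=\operatorname{Tr}\rho_k^2-2f(\rho_k)+1\le2\big(1-f(\rho_k)\big)\to0.\qquad\blacksquare
$$

**Lemma 1.** *Assume (A1), (A2) and (H1), and let $u_k=0$ for all $k$. Then $f(\rho_k)$ is a martingale and converges almost surely to $0$ or $1$.*

*Proof.* By (A2), action $a$ multiplies $x_r$ by $|c_{a,r}|^2/p_a$. So for all $r$ and $s$,
$$
\mathbb E\Big[\sqrt{x_r(\rho_{k+1})\,x_s(\rho_{k+1})}\,\Big|\,\mathcal F_k\Big]
=\kappa_{rs}\sqrt{x_r(\rho_k)\,x_s(\rho_k)},\qquad
\kappa_{rs}=\sum_a|c_{a,r}c_{a,s}|. \tag{4}
$$
(An action with $p_a=0$ contributes zero to both sides.)

By (A1), $\kappa_{rr}=1$. Thus each $x_r(\rho_k)$ is a bounded martingale, and has an almost sure limit $X_r$. For $r\ne b$, (H1) gives
$$
\kappa_{br}=1-\tfrac12\sum_a\big(|c_{a,b}|-|c_{a,r}|\big)^2<1.
$$
By (4) and bounded convergence, $\mathbb E\sqrt{X_bX_r}=0$. Summing $X_bX_r=0$ over $r\ne b$ gives $X_b(1-X_b)=0$ almost surely. $\blacksquare$

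**Lemma 2.** *Conditions (A1)–(A5) imply (H1) and (H2) for every target $b$.*

*Proof.* (H1) is part of (A4). For (H2), let $\mathcal M$ be the algebra spanned by $I$ and all finite products of the matrices $M^u_{\mathbf a,T}$.

Fix $r$. For each $s\ne r$, (A4) provides an action $a$ such that the diagonal matrix $(M_a^0)^T-c_{a,s}^TI\in\mathcal M$ vanishes at position $s$ but not at position $r$. (The superscript $T$ is a power.) Multiplying these matrices over all $s\neq r$ shows that $|r\rangle\langle r|\in\mathcal M$.

If $r\to s$ is an edge, then some $|s\rangle\langle s|M^u_{\mathbf a,T}|r\rangle\langle r|$ is nonzero, so $|s\rangle\langle r|\in\mathcal M$. Multiplying along a path gives $|b\rangle\langle r|\in\mathcal M$ for every $r$.

Now suppose that $f_w(\rho)=0$ for all $w$. By (2), $\langle b|N\rho^{1/2}=0$ for every product $N$, and hence for every $N\in\mathcal M$. Taking $N=|b\rangle\langle r|$ shows that every row of $\rho^{1/2}$ is zero. This contradicts $\operatorname{Tr}\rho=1$. $\blacksquare$

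In summary, the bound (3) reduces the controlled system to the uncontrolled one. The states between interaction times need no separate argument, because Lemma 1 concerns every time step.

## IV. Minimizing Feedback with Explicit Weights

Theorem 2 of [1] asserts that a suitable control exists, and this has now been proved. The particular control used in [1] minimizes the expected value, one interval ahead, of
$$
V_\epsilon=\sum_r\sigma_rx_r-\frac\epsilon2\sum_rx_r^2 .
$$
For readers interested in that rule, we show that its weights can be read off from graph distances. The function and the plan of the argument come from [3], [4]. The choice of weights replaces their Metzler system and second-derivative test.

**Theorem 2.** *Assume (A1)–(A5), and fix $T$ and $b$. There are weights $\sigma_r\geq0$, with $\sigma_b=0$, and $\epsilon>0$ with the following property. If at each interaction time $k$ the input minimizes $\mathbb E[V_\epsilon(\rho_{k+T})\mid\rho_k,u]$ over $u\in U$, then $\rho_{iT}\to|b\rangle\langle b|$ almost surely, for every $\rho_0\in D$.*

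*Remark.* With arbitrary tie-breaking, the restriction to interaction times is needed for this rule (Appendix A, Example 3).

*Proof.* Let $\ell(r)<d$ be the length of a shortest path from $r$ to $b$. For $r\ne b$, let $r\to r'$ be the first edge of such a path. Choose an input $v_r$ which, held for one interval from $|r\rangle\langle r|$, gives $\mathbb E\,x_{r'}(\rho_T)>0$. Let $2\theta\in(0,1]$ be the least of these expectations, and set
$$
\sigma_r=1-\theta^{\ell(r)},\qquad\epsilon=\theta^d .
$$

Define $Q(\rho,u)=V_\epsilon(\rho)-\mathbb E[V_\epsilon(\rho_T)\mid\rho_0=\rho,u]$. This is continuous on $D\times U$, even where an action probability vanishes, because $V_\epsilon$ is bounded. So $Q^*(\rho)=\max_uQ(\rho,u)$ is continuous.

At zero input the $x_r$ are martingales, so
$$
Q(\rho,0)=\frac\epsilon2\sum_r\operatorname{Var}x_r(\rho_T)\ge0.
$$
If this is zero, then almost surely no $x_r$ changes over the interval. By (A4), $\kappa_{rs}<1$ for $r\neq s$, so (4) forces $x_r(\rho)x_s(\rho)=0$. Thus $\rho$ is a basis state.

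At a basis state $r\ne b$, the bound $V_\epsilon\le1-\theta^{\ell(r)-1}x_{r'}$ gives
$$
Q(|r\rangle\langle r|,v_r)\ge\big(1-\theta^{\ell(r)}-\epsilon/2\big)-\big(1-2\theta^{\ell(r)}\big)>0 .
$$
Hence $Q^*$ is nonnegative, and positive away from the target. Telescoping gives $\sum_i\mathbb E\,Q^*(\rho_{iT})\le\max V_\epsilon-\min V_\epsilon$, so $Q^*(\rho_{iT})\to0$ almost surely. Since $D$ is compact, $\rho_{iT}\to|b\rangle\langle b|$. $\blacksquare$

## V. Conclusion and Extensions

For diagonal zero-input dynamics and an identifiable, reachable target, almost sure convergence follows from a count of interventions. Two extensions need only small changes to the proof of Theorem 1.

*Target actions.* Let $B$ be the set of basis states belonging to a desired action, and put $f=\sum_{b\in B}x_b$. Assume (A1), (A2), and (H2) for this $f$, and assume (H1) for all pairs $b\in B$, $r\notin B$. Summing over these pairs in Lemma 1 shows that the open-loop limit of $f$ is again $0$ or $1$. The same policy then gives $f(\rho_k)\to1$ almost surely. The states within $B$ need not be distinguishable from one another.

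*Time-varying intervals.* It is pointed out in [1] that the proof there does not cover interval lengths forming a recurrent Markov chain. Suppose that the lengths form a known homogeneous finite-state Markov chain, generated independently of the human. Suppose also that the one-step matrices do not depend on the lengths and satisfy (A1)–(A5) with $T=1$.

From any last observed length $t$, the chain can, with positive probability, follow a path into a cycle and go round it any prescribed number of times. Let $\tau$ be the total duration of one lap. Consider words that send zero along the path and then hold each input for one lap. By Appendix B, Lemma 2 holds with $T=\tau$. Applied to the mean state at the end of the path, it shows that one such word has positive expected fidelity.

So (H2) holds for each $t$. Choose $\mathcal W$ separately for each $t$ and take the least of the finitely many thresholds. The rest of the proof of Theorem 1 is unchanged.

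## Appendix A. Counterexamples

*Example 1: (A5) cannot be deleted.* Let $\mathcal A=\{1,\dots,d\}$ and $M_a^u=|a\rangle\langle a|$ for all $u$. Then (A1)–(A4) hold, but every basis state is fixed under every input.

*Example 2: (A4) cannot be deleted.* Let $M_a^u=|\mathcal A|^{-1/2}e^{-\mathrm iuH}$, where every entry of $H$ is $1$. Then (A1)–(A3) hold, and the graph in (A5) is complete for every $T$. Yet the state $I/d$ is fixed under every input. For $d=2$, (H2) holds as well, since a small nonzero input moves the only state of zero fidelity. So (H1) cannot be deleted from Theorem 1 either.

*Example 3: the minimizing rule between interactions.* Let $d=T=2$, $\mathcal A=\{1,2\}$ and $\bar u=1$. Put $M_a^u=e^{-\mathrm i\pi uS/2}|a\rangle\langle a|$, where $S$ swaps the two basis vectors. Conditions (A1)–(A5) hold. Starting from the target, the input $u=1$ moves the state to the other basis state and back within one interval. Since $V_\epsilon$ is smallest at the target, $u=1$ is a minimizer. Choosing it every time makes $\rho_k$ alternate forever.

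## Appendix B. One-Step Connectivity Implies $T$-Step Connectivity

Assume (A1)–(A4), and let $r\to s$ be an edge of the graph in (A5) for the one-step matrices. We show that it is an edge for every $T$.

For $\lambda\in\mathbb C^{\mathcal A}$, put $N(u)=\sum_a\lambda_aM_a^u$ and $\nu_r=\sum_a\lambda_ac_{a,r}$. The power $N(u)^T$ is a linear combination of the matrices $M^u_{\mathbf a,T}$, and
$$
\frac{d}{du}\langle s|N(u)^T|r\rangle\Big|_{u=0}=\langle s|N'(0)|r\rangle\sum_{j=0}^{T-1}\nu_s^{\,j}\,\nu_r^{\,T-1-j}.
$$
The first factor is a nonzero polynomial in $\lambda$, because $r\to s$ is a one-step edge. So is the second: by (A4), the unit vectors $(c_{a,r})_a$ and $(c_{a,s})_a$ are not proportional, so some $\lambda$ gives $\nu_r=1$ and $\nu_s=0$. The product is therefore nonzero for some $\lambda$. Hence some $\langle s|M^u_{\mathbf a,T}|r\rangle$ has nonzero derivative at $u=0$. $\blacksquare$
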